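# A contraction proof of likelihood maximisation for missing values models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the log-likelihood of a model in which a random variable $X$ is observed directly, and also through auxiliary variables whose conditional densities are bounded, universally measurable and continuous in $x$. A theorem of Aubry and Hirose states that, under an explicit lower bound on the weight of the direct observation, the maximum is reached at a measure absolutely continuous with respect to that observation. We give a short proof: their bound says that the EM map is a contraction in total variation. The same estimate gives existence, uniqueness (unless the log-likelihood is identically $-\infty$) and smooth dependence on the data, with no compactness assumption. Their converse statement fails in its published generality, and we prove a corrected form.

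## 1 Introduction

### 1.1 The likelihood

Let $\mathscr X$ and $\mathscr Y_1,\dots,\mathscr Y_S$ be Polish spaces, and write $\mathscr M_{\mathscr X}$ for the set of Borel probability measures on $\mathscr X$. Measures are completed when necessary, and $h\nu$ is the measure with density $h$ with respect to $\nu$.

The data are probability measures $\mu_X$ on $\mathscr X$ (the direct observation) and $\mu_{Y_s}$ on $\mathscr Y_s$ (the indirect ones), with weights $w_0,\dots,w_S>0$ of sum $1$. As in [1], we assume throughout that the conditional densities satisfy

$$(x,y)\mapsto f_s(y|x)\ \text{ is bounded, universally measurable and continuous in } x. \tag{1}$$

This justifies our uses of Fubini's theorem.

For $\nu\in\mathscr M_{\mathscr X}$, let $\nu=u\mu_X+\hat\nu$ be its Lebesgue decomposition and put $f_{Y_s}(y;\nu):=\int f_s(y|x)\,d\nu(x)$. The log-likelihood is

$$\mathfrak L(\nu):=w_0\int_{\mathscr X}\log u\,d\mu_X+\sum_{s=1}^S w_s\int_{\mathscr Y_s}\log f_{Y_s}(y;\nu)\,d\mu_{Y_s}(y)\ \in[-\infty,\infty).$$

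Finally, let

$$\beta_s(y):=\sup_x f_s(y|x),\qquad \gamma_s:=\sup_y\frac{\beta_s(y)}{\inf_x f_s(y|x)},\qquad q:=\sum_{s=1}^S w_s\gamma_s .$$

It is understood that $\beta_s>0$, so that the ratios are defined in $[1,\infty]$.

### 1.2 Earlier work

In semiparametric missing data problems one usually maximises over the measures carried by the observed values of $X$ (Lawless *et al.* [5], Weaver and Zhou [11]). For empirical data, van der Vaart and Wellner [10] studied the existence and consistency of maximum likelihood estimators in models of this type.

Aubry and Hirose [1] asked when the restriction to $\nu\ll\mu_X$ is harmless. Their main result, Theorem 2 of [1] with its Corollaries 2.3 and 2.4, is that $q<1$ suffices. They derive existence from the Banach–Alaoglu theorem and Posner's semicontinuity theorem for relative entropy. A perturbation argument then gives absolute continuity, strict concavity gives uniqueness, and Lagrange multipliers give an equation for the density. To differentiate that density they need a further hypothesis, such as compactness of $\mathscr X$, which allows Fredholm theory to be used. Hirose [3] later applied the contraction principle to the equation for the density. His result does not need $q<1$, but it is local, near the true distribution, and assumes $S=1$ and $w_1<w_0$.

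Our ingredients are classical. The map we iterate is the EM, or self-consistency, map (Dempster *et al.* [2], Laird [4]). We check optimality by the gradient criterion for mixture likelihoods (Lindsay [7]). Lipschitz estimates for Bayes' formula are standard in filtering and inverse problems (Le Gland and Oudjane [6], Sprungk [8, Theorem 8]). Sula and Zheng [9] observed, for parametric mixtures, that labelled samples improve the contraction of EM. What we add is the observation that $q$ itself is a global Lipschitz constant for the EM map, and that the results of [1] listed above follow from this.

### 1.3 Outline

We reverse the order of [1]: we first solve the likelihood equation, then check that the solution is the maximiser. For $q<1$ this gives existence, absolute continuity, uniqueness (if $\mathfrak L\not\equiv-\infty$) and the equation for the density together. The whole proof is in §§ 2.1–2.2. It rests on Banach's fixed point theorem and the inequality $\log t\le t-1$.

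Theorem 2 of [1] also asserts that if $q>1$, then for suitable data the maximum is reached at some $\nu\not\ll\mu_X$. This can fail when $S\ge2$, and also when $\mathscr X$ is not compact. In § 2.3 we prove the converse with the exact threshold, which equals $q$ when $S=1$, and we give both counterexamples.

In § 3 the same contraction estimate yields the differentiability theorems of [1] under $q<1$, without their further hypothesis.

## 2 Absolute continuity of the maximiser

### 2.1 The contraction

Suppose that $q<\infty$. For $\nu\in\mathscr M_{\mathscr X}$ let

$$\phi(\nu)(x):=\sum_{s=1}^S w_s\int_{\mathscr Y_s}\frac{f_s(y|x)}{f_{Y_s}(y;\nu)}\,d\mu_{Y_s}(y),\qquad T(\nu):=w_0\mu_X+\phi(\nu)\,\nu. \tag{2}$$

The integrand is at most $\gamma_s$. Hence $0\le\phi(\nu)\le q$, and $\phi(\nu)$ is continuous by dominated convergence. Recall that $\mathscr M_{\mathscr X}$ is complete for the total variation distance

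$$d(\nu,\rho):=\sup_B|\nu(B)-\rho(B)|=(\nu-\rho)^+(\mathscr X).$$

**Lemma 2.1.** *The map $T$ sends $\mathscr M_{\mathscr X}$ into itself, and $d(T(\nu),T(\rho))\le q\,d(\nu,\rho)$.*

*Proof.* Let $\nu^{s,y}:=f_s(y|\cdot)\,\nu/f_{Y_s}(y;\nu)$ be the posterior law of $X$ given $Y_s=y$. For every Borel set $B$,

$$T(\nu)(B)=w_0\mu_X(B)+\sum_{s=1}^S w_s\int\nu^{s,y}(B)\,d\mu_{Y_s}(y), \tag{3}$$

so $T(\nu)$ is a probability measure. Fix $s$ and $y$. If $f_{Y_s}(y;\nu)\ge f_{Y_s}(y;\rho)$, then

$$\nu^{s,y}-\rho^{s,y}\ \le\ \frac{f_s(y|\cdot)}{f_{Y_s}(y;\nu)}\,(\nu-\rho)\ \le\ \gamma_s\,(\nu-\rho)^+,$$

so $d(\nu^{s,y},\rho^{s,y})\le\gamma_s\,d(\nu,\rho)$. By symmetry this bound also holds in the opposite case. Inserting it in (3) proves the lemma. □

### 2.2 The fixed point is the maximiser

**Theorem 1.** *Suppose that $q<1$. For any probability measures $\mu_X,\mu_{Y_s}$, the log-likelihood reaches its maximum over $\mathscr M_{\mathscr X}$ at a measure $\nu_*=g\mu_X$, where $g$ is bounded and continuous and satisfies*

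$$g=\frac{w_0}{1-\phi(g\mu_X)}. \tag{4}$$

*Unless $\mathfrak L\equiv-\infty$, there is no other maximiser.*

*Proof.* By Lemma 2.1 and Banach's theorem, $T$ has a unique fixed point $\nu_*\in\mathscr M_{\mathscr X}$. With $\phi_*:=\phi(\nu_*)\le q<1$, the equation $T(\nu_*)=\nu_*$ reads

$$(1-\phi_*)\,\nu_*=w_0\,\mu_X .$$

Thus $\nu_*=g\mu_X$, where $g:=w_0/(1-\phi_*)$ is bounded and continuous. This is (4).

Now take any $\nu=u\mu_X+\hat\nu$ in $\mathscr M_{\mathscr X}$. Apply $\log a\le\log b+a/b-1$ in each term of $\mathfrak L(\nu)$, with $b$ the corresponding quantity for $\nu_*$. Since $w_0/g=1-\phi_*$, we get

$$\mathfrak L(\nu)\ \le\ \mathfrak L(\nu_*)+\int(1-\phi_*)\,u\,d\mu_X+\int\phi_*\,d\nu-1\ =\ \mathfrak L(\nu_*)-\int(1-\phi_*)\,d\hat\nu\ \le\ \mathfrak L(\nu_*).$$

If $\mathfrak L(\nu)=\mathfrak L(\nu_*)>-\infty$, both inequalities are equalities. The first forces $u=g$ $\mu_X$-almost everywhere, and the second forces $\hat\nu=0$. □

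The proof also shows that the EM iteration converges from every starting point, with $d(T^n(\nu),\nu_*)\le q^n$.

### 2.3 The converse

In this subsection $q$ is arbitrary. Put

$$\Gamma:=\sup_{a,b\in\mathscr X}\ \sum_{s=1}^S w_s\sup_{y\in\mathscr Y_s}\frac{f_s(y|b)}{f_s(y|a)},$$

with $\Gamma:=\infty$ if some $f_s$ has a zero. Then $\Gamma\le q$, with equality when $S=1$.

**Theorem 2.**

*(i) If $\Gamma>1$, there are data $\mu_X,\mu_{Y_s}$ for which no $\nu\ll\mu_X$ maximises $\mathfrak L$. If moreover $\mathscr X$ is compact, the maximum for these data is reached, necessarily at some $\nu\not\ll\mu_X$.*

*(ii) If $\Gamma\le1$, then for any data with $\mathfrak L\not\equiv-\infty$, every maximiser satisfies $\nu\ll\mu_X$.*

*Proof.* (i) As in [1], take $\mu_X=\delta_a$ and $\mu_{Y_s}=\delta_{y_s}$, so that

$$\mathfrak L(\nu)=w_0\log\nu(\{a\})+\sum_{s=1}^S w_s\log f_{Y_s}(y_s;\nu).$$

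We must choose these points so that $\delta_a$ is not a maximiser. If some $f_s$ has a zero, we can arrange that $\mathfrak L(\delta_a)=-\infty$, while $\mathfrak L$ is finite at a suitable finitely supported measure. Otherwise, choose $a,b,y_s$ with

$$r:=\sum_{s=1}^S w_s\frac{f_s(y_s|b)}{f_s(y_s|a)}>1.$$

Then $b\ne a$, and $t\mapsto\mathfrak L((1-t)\delta_a+t\delta_b)$ has derivative $r-1>0$ at $t=0$.

Since $\{a\}$ is closed, this $\mathfrak L$ is weakly upper semicontinuous. If $\mathscr X$ is compact, then $\mathscr M_{\mathscr X}$ is weakly compact and the maximum is reached.

(ii) Suppose that $\mathfrak L(\nu)>-\infty$ and $\hat\nu\neq0$. Write $\nu=m\rho+\hat\nu$, where $\rho\ll\mu_X$ is a probability measure and $0<m<1$. Jensen's inequality gives $1/f_{Y_s}(y;\rho)\le\int f_s(y|a)^{-1}d\rho(a)$, so $\phi(\rho)\le\Gamma\le1$. Also $\int\phi(\rho)\,d\rho=1-w_0$. Using $\log t\le t-1$ in the indirect terms, we obtain

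$$\mathfrak L(\nu)\le\mathfrak L(\rho)+w_0\log m+\int\phi(\rho)\,d\nu-(1-w_0)\le\mathfrak L(\rho)+w_0(\log m+1-m)<\mathfrak L(\rho).\qquad\square$$

The next two examples show that neither departure from the converse stated in [1] can be avoided. In both, $\mathscr Y_s=\{0,1\}$ with the uniform reference measure.

**One cannot replace $\Gamma$ by $q$ in (i).** Let $\mathscr X=\{0,1\}$, $S=2$ and $w_1=w_2=2/7$. Given $X=x$, let $Y_1$ and $Y_2$ be Bernoulli with parameters $(1+x)/5$ and $(2-x)/5$. Then $\gamma_1=\gamma_2=2$ and $q=8/7>1$. However, $\Gamma=\frac27\left(2+\frac43\right)=\frac{20}{21}$, so by (ii) every maximiser is absolutely continuous, whatever the data.

**The maximum need not be reached.** Let $\mathscr X=(\frac15,\frac45)$, $S=1$ and $w_1=\frac12$, and let $Y_1$ be Bernoulli with parameter $x$. Then $q=\Gamma=2$. For any data, the indirect term of $\mathfrak L(\nu)$ is a smooth function $\psi$ of the mean $e$ of $\nu$.

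Suppose that a maximiser $\nu$ has $c:=\hat\nu(\mathscr X)>0$. Replacing $\hat\nu$ by $c\delta_x$ does not decrease the direct term, and as $x$ varies the new mean covers a neighbourhood of $e$. Hence $\psi'(e)=0$. Now multiply $u$ by $1+t$, for small $t>0$, and scale down $\hat\nu$ to keep mass one. The direct term gains $w_0\log(1+t)$ and the indirect term changes by $O(t^2)$, a contradiction.

So for no data is the maximum reached at some $\nu\not\ll\mu_X$, and for the data of (i) it is not reached at all. In particular, the general existence statement [1, Theorem 1] needs an additional assumption when $\mathscr X$ is not compact. Our Theorem 1 shows that $q<1$ is enough.

## 3 Regularity of the density

### 3.1 The implicit equation

Let $E$ and $E_s$ be the spaces of finite signed measures on $\mathscr X$ and $\mathscr Y_s$, with the total variation norm. Let $C_B(\mathscr X)$ be the Banach algebra of bounded continuous functions, and $K_s$ that of the functions satisfying (1), both with the supremum norm.

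Replacing $f_s$ by $k_s:=f_s/\beta_s$ changes none of $\phi$, $q$, $g$. We have $1/\gamma_s\le k_s\le1$, and $k_s\in K_s$ because $\beta_s$ is a supremum over a countable dense set. We therefore take as parameter

$$p=\big((k_s)_s,\ \mu_X,\ (\mu_{Y_s})_s\big)\in P:=\prod_sK_s\times E\times\prod_sE_s .$$

Call $p$ *admissible* if its measures are probabilities, $\inf k_s>0$ for each $s$, and $q<1$ for the kernels $k_s$. We never used the normalisation of $f_s$ in $y$, so Theorem 1 assigns a density $g(p)$ to each admissible $p$.

With $k_s$ in place of $f_s$, formula (2) defines $\phi$ and $T$ on the open subset of $E\times P$ where the denominators have positive infimum. These maps are built from bounded bilinear maps and inversion in a Banach algebra, so they are $C^\infty$, with values in $C_B(\mathscr X)$ and $E$ respectively. For the same reason,

$$A(g;p):=g-\frac{w_0}{1-\phi(g\mu_X;p)}$$

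is $C^\infty$ near $(g(p),p)$ when $p$ is admissible.

**Lemma 3.1.** *If $p$ is admissible, $\nabla_gA(g(p);p)$ is an isomorphism of $C_B(\mathscr X)$.*

*Proof.* Let $D$ and $\phi'$ be the differentials of $T$ and $\phi$ in $\nu$ at $\nu_*$. For $\rho,\rho'\in\mathscr M_{\mathscr X}$, apply Lemma 2.1 to $(1-t)\nu_*+t\rho$ and $(1-t)\nu_*+t\rho'$, divide by $t$ and let $t\downarrow0$. This gives

$$\|D(\rho-\rho')\|\le q\,\|\rho-\rho'\|.$$

Thus $D$ has norm at most $q$ on the measures of mass zero. Moreover $D$ takes its values among these, because $T(\nu)$ has mass one for every $\nu$ near $\nu_*$. Hence $\|D^{n+1}\|\le q^n\|D\|$, and $\mathrm{Id}-D$ has inverse $\sum_{n\ge0}D^n$.

Put $g=g(p)$, $Jh:=h\mu_X$ and $R\lambda:=(g^2/w_0)\,\phi'\lambda$. Since $D\lambda=\phi_*\lambda+(\phi'\lambda)\,g\mu_X$, we have

$$\mathrm{Id}-D=\frac{w_0}{g}\,(\mathrm{Id}-JR),\qquad\nabla_gA=\mathrm{Id}-RJ .$$

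As $w_0\le g\le w_0/(1-q)$, the first identity shows that $\mathrm{Id}-JR$ is invertible. Multiplying out then shows that $\mathrm{Id}+R(\mathrm{Id}-JR)^{-1}J$ is the inverse of $\mathrm{Id}-RJ$ (Jacobson's identity). □

### 3.2 Joint differentiability

**Theorem 3.** *Near every admissible parameter, $p\mapsto g(p)\in C_B(\mathscr X)$ is the restriction of a Fréchet $C^\infty$ map on an open subset of $P$, with differential*

$$\nabla_pg=-(\nabla_gA)^{-1}\,\nabla_pA. \tag{5}$$

*In particular, let the $f_s$ depend on $\theta$ in an open subset of $\mathbb R^d$, with $q<1$ for each $\theta$, and let each map $\theta\mapsto f_s/\beta_s\in K_s$ be $C^1$. Then $g$ is jointly $C^1$ in $\theta$, $\mu_X$ and the $\mu_{Y_s}$.*

*Proof.* Fix an admissible $\bar p$. By Lemma 3.1 and the implicit function theorem, the equation $A(G(p);p)=0$ has a $C^\infty$ solution near $\bar p$, with $G(\bar p)=g(\bar p)\ge w_0$ and with differential (5).

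For admissible $p$ close to $\bar p$, the measure $\nu:=G(p)\mu_X$ is positive and satisfies $\nu=T(\nu)$, so it has mass one. It is therefore the unique fixed point of $T$ in $\mathscr M_{\mathscr X}$, and $G(p)=w_0/(1-\phi(\nu))=g(p)$. The last assertion follows by the chain rule. □

This gives the differentiability asserted in Theorems 3–5 of [1], without the hypotheses of Lemmata 3.2 and 3.3 there.
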